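# How Much of a Game Must Be Read to Find an Approximate Equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A game with a fixed number $k$ of players, each having $n$ strategies, has $N=n^k$ pure profiles. An algorithm of Briest, Goldberg and Röglin finds a $(1-\frac1k)$-Nash equilibrium after inspecting $O(n)$ of them. We bound the cost of doing better. For every fixed $k$ and $\epsilon\in(0,1)$, deterministic algorithms need $\Omega(n^{\lceil(1-\epsilon)k\rceil})$ payoff queries to find an $\epsilon$-Nash equilibrium, and $O(n^{(1-\epsilon)k+\sqrt{k\ln k}+2})$ queries suffice. For $\epsilon<\frac12$, $\delta>0$ and every sufficiently large fixed $k$, we prove a nearly matching lower bound of $\Omega(N^{1-\epsilon-\delta})$ for randomised algorithms, and even for randomised communication protocols. For $\frac12\le\epsilon<1$ and sufficiently large fixed $k$, we determine the exponent of the randomised query complexity to within a factor of two. All bounds are unconditional.

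## 1 Introduction

Consider a normal-form game in which each of $k\ge2$ players has strategy set $[n]$. A *profile* is an element $a\in[n]^k$, and it gives player $i$ a payoff $u_i(a)\in[0,1]$. There are $N=n^k$ profiles. When the players use independent mixed strategies, a player's *regret* is the most he can gain in expectation by changing his own strategy. In an *$\epsilon$-Nash equilibrium* no regret exceeds $\epsilon$. We treat $k$ and $\epsilon$ as constants and let $n$ grow.

We measure in two ways how much must be learned about a game to find such an equilibrium. A *payoff query* names a profile and returns its $k$ payoffs. In a *communication protocol*, each player initially knows only his own payoffs and must finally output his own mixed strategy, and we count the bits broadcast. Computation is free in both models. Randomised algorithms and protocols use public coins and must succeed with probability at least $\frac23$ on every game.

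### 1.1 Recent work

Briest, Goldberg and Röglin [3], and independently Hémon et al. [12], extended the algorithm of [5] to obtain $\epsilon=1-\frac1k$. They showed that constant supports allow nothing better, and also how to turn a two-player algorithm into a $k$-player one. Both methods leave much of a player's probability on an arbitrary strategy, and so ignore most of the game. We ask how much of it can be ignored for a given $\epsilon$.

Tang et al. [18] recently achieved $\epsilon=1-1.58/k$ in polynomial time for large $k$. Deng et al. [6] showed, under the exponential time hypothesis for PPAD, that no constant $\epsilon<1$ is achievable in polynomial time for every fixed $k$. Their hard games are determined by $O(n)$ numbers, so they do not address our question.

For two players, Fearnley and Savani [7] proved that deterministic algorithms need $\Omega(n^2)$ queries when $\epsilon<\frac12$, whereas $O(n\log n)$ randomised queries give $\epsilon=0.382$. Göös and Rubinstein [9] proved a randomised communication lower bound of $n^{2-o(1)}$ for some small constant $\epsilon$.

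For many players with two strategies each, and some small constant $\epsilon$, randomised lower bounds of $2^{\Omega(k)}$ are known for queries [17] (following [1, 4]) and for communication [2]. Deterministic query bounds of that form hold for large $\epsilon$ too, even for correlated equilibria [11, 8]. None of these results identifies the exponent as a function of $\epsilon$.

### 1.2 Our Results

We first show that each gain of $\frac1k$ in the approximation costs a deterministic algorithm another factor of $n$: getting below $1-\frac jk$ requires $\Omega(n^{j+1})$ queries (Theorem 2). Thus the linear-query algorithm of [3] has the best guarantee possible with $o(n^2)$ deterministic queries. We also give an algorithm whose exponent exceeds this lower bound by at most $\sqrt{k\ln k}+2$ (Theorem 4).

Our main results concern randomised algorithms (Theorem 8) and protocols (Theorem 12). The table gives exponents of $N$. Each entry holds to within any $\delta>0$, provided that $k$ is large enough in terms of $\epsilon$ and $\delta$.

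| Model | Range of $\epsilon$ | Lower bound | Upper bound |
|---|---|---|---|
| deterministic queries | $(0,1)$ | $1-\epsilon$ | $1-\epsilon$ |
| randomised queries or communication | $(0,\frac12)$ | $1-\epsilon$ | $1-\epsilon$ |
| randomised queries | $[\frac12,\frac34)$ | $\frac23(1-\epsilon)$ | $1-\epsilon$ |
| randomised queries | $[\frac34,1)$ | more than $\frac12(1-\epsilon)$ | $1-\epsilon$ |

We do not close the gaps in the last two rows.

The lower bounds share a principle with the winner-takes-all games of [3]: only a limited number of players win at once, yet a player who deviates can win almost surely. In [3] the winning deviation exists because supports are small. Here supports are unrestricted, and it is the algorithm's knowledge that is small.

## 2 Details of Results

We write $\langle x\rangle=\min(1,\max(0,x))$, and $\|\cdot\|$ is the maximum norm. We use the bounded differences inequality [15]: if changing any one of $k$ independent arguments changes a function by at most $c$, then it exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/(kc^2))$. The same holds for the lower tail.

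### 2.1 Deterministic algorithms

The following adversary extends the two-player bound of [7].

**Definition 1.** A *line in direction $i$* is a set of $n$ profiles that differ only in the strategy of player $i$. During a run of an algorithm, its *load* is the number of its profiles that have been queried and have given player $i$ payoff 0.

**Theorem 2.** *Let $0\le j<k$ be an integer and $0<\epsilon<1-\frac jk$. A deterministic algorithm that finds $\epsilon$-Nash equilibria makes, on some game, at least*
$$\binom{\lceil(1-j/k-\epsilon)n\rceil-1}{j+1}=\Omega(n^{j+1})$$
*queries.*

*Proof.* Assume that no query is repeated. When a profile is queried, consider the $k$ lines through it. Give payoff 1 to the $j$ players whose lines have the largest loads, breaking ties arbitrarily, and payoff 0 to the others. Let $L$ be the largest load when the algorithm stops, and let $a$ be drawn from its output.

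For some player $i$, the probability that $a$ is a queried profile paying him 1 is at most $j/k$. Averaging over $b\in[n]$, we find $b$ with
$$\Pr[a_i=b]+\Pr[(b,a_{-i})\text{ was queried and paid player $i$ zero}]\le\frac{1+L}{n}.$$
On each unqueried profile, pay player $i$ 1 if he uses $b$ and 0 otherwise. In the completed game, he gains at least $1-j/k-(1+L)/n$ by switching to $b$. Hence $L\ge\lceil(1-j/k-\epsilon)n\rceil-1$.

It remains to show that at least $\binom L{j+1}$ queries were made. Define the *level* of a queried profile as the $(j+1)$-st largest load among its lines just before it was queried. A profile that raises a line's load from $h$ to $h+1$ has level at least $h$. We claim:

> If a queried profile $a$ has level at least $h$, and $J$ is a set of at most $j+1-t$ players, then at least $\binom ht$ queried profiles agree with $a$ on $J$.

For $t=0$, take $a$ itself. For $t\ge1$ we have $|J|\le j$, so some line through $a$, in a direction $i\notin J$, has load at least $h$. The first $h$ profiles that raised this load have levels at least $0,1,\dots,h-1$ respectively. They agree with $a$ on $J$ and have distinct $i$-th coordinates. Applying the claim to each of them, with $J\cup\{i\}$ and $t-1$, gives $\sum_{h'<h}\binom{h'}{t-1}=\binom ht$ distinct profiles.

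Finally, take a line of load $L$, in direction $i$ say. Apply the claim, with $J=\{i\}$ and $t=j$, to each profile that raised its load. This gives $\sum_{h<L}\binom hj=\binom L{j+1}$ queried profiles. ∎

**Corollary 3.** *The deterministic query complexity of $\epsilon$-Nash equilibrium is $\Omega(n^{\lceil(1-\epsilon)k\rceil})$ for every $\epsilon\in(0,1)$. It is $\Theta(n)$ for $1-\frac1k\le\epsilon<1$, it is $\Theta(n^2)$ for $1-\frac1{k-1}<\epsilon<1-\frac1k$, and it is $\Theta(n^k)$ for $\epsilon<\frac1k$.*

*Proof.* For the lower bound take $j=\lceil(1-\epsilon)k\rceil-1$. The $(1-\frac1k)$-algorithm of [3] computes $k$ best responses against constant supports, using $O(n)$ queries.

The extension method of [3] turns an $\epsilon'$-Nash equilibrium of one two-player subgame into a $\frac{(k-2)-(k-3)\epsilon'}{(k-1)-(k-2)\epsilon'}$-Nash equilibrium, by computing $k-2$ best responses. This guarantee tends to $1-\frac1{k-1}$ as $\epsilon'\to0$. Read the subgame and choose an $\epsilon'$-Nash equilibrium with supports of size $O(\log n)$ [14]. Each best response then costs $O(n\log^2n)$ queries. The last upper bound is trivial. ∎

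For intermediate $\epsilon$, we let all players keep some probability on an arbitrary strategy, and allocate the rest simultaneously.

**Theorem 4.** *Let $0<\epsilon<1$ and $j=\lceil(1-\epsilon)k+\sqrt{k\ln k}\,\rceil+1$. An $\epsilon$-Nash equilibrium can be found deterministically with $O(n^j)$ non-adaptive queries, or with $O(n^j)$ bits of communication.*

*Proof.* If $j\ge k$, read the whole game, to precision $\epsilon/2$. Otherwise $p=1-\epsilon+\frac1k$ is less than 1. Fix a profile $s$, and query the $O(n^j)$ profiles that differ from $s$ in at most $j$ coordinates. Put $\tilde u_i(a)=u_i(a)$ if fewer than $j$ players other than $i$ depart from $s$, and $\tilde u_i(a)=0$ otherwise. The functions $\tilde u_i$ are now known.

Consider the game with payoffs $\tilde u_i$ in which each player's choice is independently replaced by his strategy in $s$ with probability $1-p$. Let $y$ be a Nash equilibrium of this game, and output $x_i=(1-p)s_i+py_i$. Then $y_i$ maximises $\tilde u_i(\cdot,x_{-i})$.

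Since $j\ge pk+\sqrt{k\ln k}$, the probability that $j$ or more players depart from $s$ is at most $k^{-2}$. So for every strategy $b$,
$$u_i(b,x_{-i})\le\tilde u_i(b,x_{-i})+k^{-2}\le\tilde u_i(y_i,x_{-i})+k^{-2}\le u_i(y_i,x_{-i})+k^{-2}.$$
Player $i$ therefore has regret at most $1-p+k^{-2}\le\epsilon-\frac1{2k}$. For a protocol, it suffices to broadcast the queried payoffs to precision $\frac1{4k}$. ∎

### 2.2 A hard fixed-point problem

By [7], Theorem 2 fails for randomised algorithms already when $k=2$, so we need a different source of hardness. Consider a digraph with a distinguished start vertex. The start is a *defect* if its pair (in-degree, out-degree) is not $(0,1)$. Any other vertex is a defect if its pair is neither $(0,0)$ nor $(1,1)$.

**Theorem 5** (Göös and Rubinstein [9, Lemmas 3 and 4, Fact 6]). *There are a finite set $\Gamma$, a function $g:\Gamma^2\to\{0,1\}$, and bounded-degree digraphs $H=(\{0,1\}^m,E)$ with a start vertex, such that adjacent vertices differ in $O(1)$ bits and the following holds. Suppose Alice holds $\alpha\in\Gamma^E$ and Bob holds $\beta\in\Gamma^E$, and call an edge $e$ present if $g(\alpha_e,\beta_e)=1$. Then finding a defect of the subgraph of present edges requires $2^m/\mathrm{poly}(m)$ bits of randomised communication.*

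Alice and Bob can inspect the start using $O(1)$ bits. So we assume that it is not a defect, and regard the present edge leaving it as fixed.

We turn this into a fixed-point problem whose points take little more than $m$ bits to describe.

**Definition 6.** For an alphabet $\Sigma$, the *star* $Z$ is the set of vectors in $[0,1]^\Sigma$ with at most one non-zero entry. The factors of a product $Z^R$ are called *registers*.

**Lemma 7.** *There are absolute constants $c_0,d,\Lambda$ with the following property. Let $m=\ell b$ with $b\ge\ell$, let $|\Sigma|=M=2^b$, and let $R=\ell+c_0$. Each input $(\alpha,\beta)$ defines a $\Lambda$-Lipschitz map $f:Z^R\to Z^R$ such that:*

*(a) Alice and Bob can evaluate $f$ at any point known to both, using $O(1)$ bits.*

*(b) From a point $z$ known to both, with $\|f(z)-z\|\le\frac1{400}$, they can find a defect using $O(1)$ bits.*

*(c) $f(z)=F(z,A(z),B(z))$, where $A,B:Z^R\to[0,1]^d$ are 1-Lipschitz and depend only on $\alpha$ and $\beta$ respectively, and $F:Z^R\times[0,1]^{2d}\to Z^R$ is $\Lambda$-Lipschitz and independent of the input.*

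*Proof.* **The graph.** Subdivide each edge of $H$ with five new nodes, obtaining a triangle-free graph $H^*$. Let $G$ be the subgraph induced by the new nodes on present edges and the old vertices whose pair of present degrees is $(1,1)$. It is a disjoint union of directed paths and of directed cycles of length at least six. Let $o$ and $o_1$ be the first two new nodes on the present edge leaving the start. Every end of a path of $G$, other than $o$, is adjacent in $H^*$ to a defect.

**Labels.** Each new node inherits the $m$-bit word of the tail of its edge. Cut the words into $\ell$ blocks of $b$ bits. Let $J(v)$ be the set of block positions in which $v$ differs from some neighbour in $H^*$, so that $|J(v)|=O(1)$. Colour $H^*$ with $O(1)$ colours, so that distinct nodes have different colours whenever they have the same word or are within distance two.

For equal or adjacent nodes $v,w$, the *token* of $\{v,w\}$ records the set $J=J(v)\cup J(w)$ and, for each of the nodes, its colour and its blocks in positions $J$.

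Use $\ell$ data registers, and a control register for each unordered pair of colours, equal colours included. The *label* of a node $v$ of colour $\chi$ is the following partial assignment to the registers.

- Each data register $i\notin J(v)$ receives block $i$ of $v$.
- Control register $\{\chi,\chi'\}$ receives the token of $\{v,w\}$, if some node $w$ of colour $\chi'$ is equal or adjacent to $v$. Otherwise it receives a blank symbol $\bot_\chi$.

There are $M^{O(1)}$ possible tokens, so we can replace each control register by $O(1)$ registers over $\Sigma$. This gives $R=\ell+c_0$ registers.

Two labels are *compatible* if they agree wherever both are defined. Equal or adjacent nodes have compatible labels. Conversely, let $v,v'$ have compatible labels and colours $\chi,\chi'$. Their common entry in register $\{\chi,\chi'\}$ cannot be a blank, so it is the token of $\{v,w\}$ for some $w$ of colour $\chi'$. Its set $J$ contains $J(v)$ and $J(v')$. The token shows that $w$ and $v'$ agree on $J$, and outside $J$ both agree with $v$. Having the same word and colour, $w$ and $v'$ are equal. Thus $v'$ is equal or adjacent to $v$.

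Let $Y$ be the set of $[0,1]$-valued vectors on the nodes of $H^*$ whose support is empty, one node, or two adjacent nodes. Define $\rho:Z^R\to Y$ and $\iota:Y\to Z^R$ by
$$\rho(z)_v=\min\{z_{i,\sigma}:v\text{ assigns }\sigma\text{ to register }i\},$$
$$\iota(\lambda)_{i,\sigma}=\max\{\lambda_v:v\text{ assigns }\sigma\text{ to register }i\},$$
where an empty maximum is 0. The previous paragraph shows that these maps have the stated ranges, and both are 1-Lipschitz.

Moreover $\rho(\iota(\lambda))=\lambda$. The inequality $\ge$ is clear. If it were strict at $v$, every entry of $v$'s label would occur in the label of some other node in the support of $\lambda$. Since $\rho(\iota(\lambda))\in Y$, there could be only one such node, a neighbour of $v$. But a neighbour leaves the register $\{\chi,\chi\}$ of $v$ unassigned.

**The map.** We set $f=\iota\circ\Phi\circ\rho$, where $\Phi:Y\to Y$ is a version of the path-following map of Hirsch, Papadimitriou and Vavasis [13].

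The map $\Phi$ first discards entries outside $G$. Regard $G$ as a metric space with edges of length one, and let $\gamma(p)\in Y$ be the barycentric coordinates of a point $p$. Checking the cases of equal, adjacent and disjoint edges gives
$$\min(\mathrm{dist}(p,p'),2)\le\|\gamma(p)-\gamma(p')\|_1\le2\,\mathrm{dist}(p,p').\tag{1}$$
The remaining vector has the form $\lambda=t\gamma(p)$ with $0\le t\le2$.

Let $p\oplus y$ be the point reached by moving a signed distance $y$ along the orientation, stopping at the ends of a path. If the result lies between $o$ and $o_1$, replace it by $o_1$. Put $D=\mathrm{dist}(o,p)$, which is infinite off the path of $o$. Define $\Phi(\lambda)=s\gamma(P)$, where
$$s=1-\langle D-2\rangle\,\langle\min(6t,3-6t)\rangle,\qquad
P=\begin{cases}o_1&\text{if }t\le\frac16,\\ p\oplus(2\langle2t-1\rangle-1)&\text{if }t\ge\frac13.\end{cases}$$
For $\frac16\le t\le\frac13$ and $D\ge3$ we have $s=0$, so $P$ is not needed. For $\frac16\le t\le\frac13$ and $D<3$, let $P$ move at constant speed from $o_1$ to $p\oplus(-1)$. Note that $\Phi(0)=\gamma(o_1)$ whatever $p$ is.

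Over each edge, $\Phi$ is $O(1)$-Lipschitz in $(t,p)$, and for $t\le\frac16$ its Lipschitz constant in $p$ is at most $6t$. For $\lambda'=t'\gamma(p')$ we have
$$|t-t'|\le\|\lambda-\lambda'\|_1,\qquad t\,\|\gamma(p)-\gamma(p')\|_1\le2\|\lambda-\lambda'\|_1.\tag{2}$$
Hence $\Phi$ is $O(1)$-Lipschitz on the vectors supported on any one edge. Arbitrary $\lambda,\lambda'$ can be compared through their entrywise minimum. So $\Phi$ and $f$ are $\Lambda_0$-Lipschitz for an absolute constant $\Lambda_0$.

**Proof of (a).** A party's *view* at a node $v$ lists, in a fixed order, that party's inputs on the edges of $H$ that have a new node within distance three of $v$. There are $O(1)$ possible views. The value $\Phi(\lambda)$ is determined by $\lambda$ and the views at the at most two nodes in its support.

**Proof of (b).** Let $\lambda=t\gamma(p)$ be the restriction of $\rho(z)$ to $G$. Since $\rho(f(z))=\Phi(\lambda)$, and at most four entries are involved, $\|\Phi(\lambda)-\lambda\|_1\le0.01$. Thus $|s-t|\le0.01$. As $s\ge1-6t$, this gives $t>\frac18$ and $s>0$. Now (1) and (2) give $\mathrm{dist}(P,p)\le0.16$.

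Suppose that no path end other than $o$ is within distance one of $p$.

- If $t\le\frac12$, then $s<1$, so $D>2$. The point $P$ is $o_1$, or $p\oplus(-1)$, or lies between them on the path of $o$. Hence $\mathrm{dist}(P,p)\ge1$.
- If $t>\frac12$, then $s=1$, so $t\ge0.99$. Hence $P$ is at least $0.96$ ahead of $p$.

Both cases are contradictions. So a defect lies within distance three of the support of $\rho(z)$, and the parties can inspect all candidates.

**Proof of (c).** For each colour $\chi$ and view $\nu$, let $A(z)_{\chi,\nu}$ be the maximum of $\rho(z)_v$ over nodes $v$ of colour $\chi$ at which Alice's view is $\nu$. Define $B$ likewise for Bob.

Take a second input, with maps $A',B',f'$, and put $\Delta=\max(\|A(z)-A'(z)\|,\|B(z)-B'(z)\|)$. The support of $\rho(z)$ has at most one node of each colour. So at every node with $\rho(z)_v>\Delta$, the views are the same for both inputs. Setting the other entries of $\rho(z)$ to zero gives a vector on which the two maps $\Phi$ agree. Therefore $\|f(z)-f'(z)\|\le2\Lambda_0\Delta$.

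By the triangle inequality, $F(z,A(z),B(z))=f(z)$ defines a $5\Lambda_0$-Lipschitz map on the set $\mathcal T$ of all triples arising from some $z$ and some input. Extend it by the usual McShane formula,
$$F(y)_{i,\sigma}=\sup_{y'\in\mathcal T}\max\big(0,\;F(y')_{i,\sigma}-10\Lambda_0\|y-y'\|\big).$$
The extension is $10\Lambda_0$-Lipschitz. If two entries $\sigma\ne\sigma'$ of register $i$ were positive, there would be $y',y''\in\mathcal T$ with
$$2\|F(y')-F(y'')\|\ge F(y')_{i,\sigma}+F(y'')_{i,\sigma'}>10\Lambda_0\|y'-y''\|,$$
which is impossible. So $F$ maps into $Z^R$, and we take $\Lambda=10\Lambda_0$. ∎

### 2.3 Randomised algorithms

**Theorem 8.** *Let $0<\epsilon<1$ and $\delta>0$. Let $r$ be the least integer with $2^{-r}<1-\epsilon$, and put*
$$e(\epsilon)=\frac{1-\epsilon}{2-2^{1-r}}.$$
*For every fixed $k\ge k_0(\epsilon,\delta)$, a randomised algorithm that finds $\epsilon$-Nash equilibria needs $\Omega(N^{e(\epsilon)-\delta})$ queries.*

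Note that $e(\epsilon)=1-\epsilon$ for $\epsilon<\frac12$, and that $e(\epsilon)>\frac12(1-\epsilon)$ always.

We construct an imitation game, in the tradition of [16, 1]. A point $z$ is decoded from the players' strategies, and a player wins by proposing his share of an encoding of $f(z)$. Codes were used to tolerate badly behaved players in [2]. To obtain the exponent $1-\epsilon$ we need a code of rate nearly $1-\epsilon$, and at that rate decoding returns only a list. We therefore also pay the players for stating where the correct symbol lies in the list that their own strategies produce. In this way the game supplies the side information that resolves a list (compare [10]).

When $\epsilon\ge\frac12$, the winners may be outvoted. We then filter the players in stages, as Deng et al. [6] do. Earlier stages use codes of geometrically higher rate, so all stages together cost less than twice as much as the last.

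**Parameters.** For $\kappa>0$ put
$$\theta=1-\epsilon-3\kappa,\qquad\theta_h=2^{r-h}\theta\quad(0\le h\le r),\qquad S=\sum_{h=1}^r\frac1{\theta_h-\kappa}.$$
Then $\theta_1<1$, and $1/S\to e(\epsilon)$ as $\kappa\to0$. Fix $\kappa$ small and $\ell$ large, so that
$$\theta>\kappa,\qquad\theta_0\ge1,\qquad\frac{\ell-1}{RS}\ge e(\epsilon)-\delta.$$
Put $L=\lceil2/\kappa\rceil$ and $\eta=1/\lceil400(4+2\Lambda)\rceil$. None of these parameters depends on $k$ or $M$. Finally, let $q_h=\lceil M^{1/((\theta_h-\kappa)k)}\rceil$.

The next lemma is the standard random coding bound.

**Lemma 9.** *For fixed $k$, large $M$ and $1\le h\le r$, there is a map $C_h:\Sigma\to[q_h]^k$ such that each word agrees with $C_h(\sigma)$ in at least $\theta_hk$ positions for fewer than $L$ symbols $\sigma$.*

*Proof.* A uniformly random map fails with probability at most
$$q_h^k\big(M2^kq_h^{-\theta_hk}\big)^L\le2^{kL}q_h^{k-\kappa kL}\le2^{kL}q_h^{-k},$$
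which is less than 1 for large $M$. ∎

**The game.** Fix an order on $\Sigma$. A pure strategy of player $i$ specifies a triple $(c_i,w_i,\tau_i)$ for each stage $h\in[r]$ and each register. Here $c_i\in[q_h]$ is a code symbol, $w_i\in[0,1]$ is a height, and $\tau_i\in[0,2L]$ is a position in a list. Both $w_i$ and $\tau_i$ are multiples of $\eta/2$. Each player therefore has $O(M^{RS/k})$ strategies.

Given a profile, start with weights $\omega_i^0=1$, and perform the following steps for $h=1,\dots,r$, using the triples for stage $h$.

1. For a set $Q$ of players, put
$$\mathrm{mass}(Q)=\frac1k\sum_{i\in Q}\omega_i^{h-1},\qquad\mathrm{vote}(Q)=\Big\langle\frac{\mathrm{mass}(Q)-\theta_h}{\kappa}\Big\rangle.$$

2. In each register, compute
$$\varphi_\sigma=\mathrm{vote}\{i:c_i=C_h(\sigma)_i\},\qquad\pi_\sigma=\varphi_\sigma+2\sum_{\sigma'<\sigma}\varphi_{\sigma'},$$
$$\bar w=\int_0^1\mathrm{vote}\{i:w_i>t\}\,dt,\qquad\bar\tau=\int_0^{2L}\mathrm{vote}\{i:\tau_i>t\}\,dt,$$
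$$z_\sigma=\min\big(\bar w,\;\max(0,\varphi_\sigma-|\bar\tau-\pi_\sigma|)\big).$$
By Lemma 9, fewer than $L$ of the $\varphi_\sigma$ are non-zero, so $\pi_\sigma\in[0,2L]$. The intervals $(\pi_\sigma-\varphi_\sigma,\pi_\sigma+\varphi_\sigma)$ are disjoint, so $z\in Z$. Together the registers form a point $z^h\in Z^R$.

3. In each register, let $\zeta\in Z$ be the corresponding component of $f(z^h)$. The error of player $i$ in that register is the larger of
$$\big|w_i-\|\zeta\|\big|\quad\text{and}\quad\max_\sigma\min\big(\zeta_\sigma,\;|\tau_i-\pi_\sigma|+\mathbf 1[c_i\ne C_h(\sigma)_i]\big).\tag{3}$$
Let $E_i$ be his largest error over the registers, and put $\omega_i^h=\omega_i^{h-1}\langle2-E_i/\eta\rangle$.

Player $i$ receives $\omega_i^r$. In particular he receives 1 if all his errors are at most $\eta$. By Lemma 7(a), Alice and Bob can answer a payoff query with $O(r)$ bits.

We first show that a profile with many winners reveals a solution.

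**Lemma 10.** *If the average payoff at a pure profile is at least $\theta+\kappa$, then $\|f(z^h)-z^h\|\le4\eta$ for some $h$.*

*Proof.* Let $m_h=\frac1k\sum_i\omega_i^h$. We have $m_0<\theta_0+\kappa$ and $m_r\ge\theta_r+\kappa$. Take the least $h$ with $m_h\ge\theta_h+\kappa$, so that $m_{h-1}<2\theta_h+\kappa$.

At stage $h$, let $W=\{i:E_i<2\eta\}$. Its mass is at least $m_h\ge\theta_h+\kappa$, and its complement has mass at most $m_{h-1}-m_h<\theta_h$. So every superset of $W$ has vote 1, and every set disjoint from $W$ has vote 0. Consequently, in each register, $\bar w$ lies between the least and greatest heights proposed in $W$. The same holds for $\bar\tau$ and the proposed positions. In particular $|\bar w-\|\zeta\||\le2\eta$.

If $\|\zeta\|\le2\eta$, then $\|z\|\le\bar w\le4\eta$. Both vectors are non-negative, so $\|z-\zeta\|\le4\eta$.

Otherwise $\zeta_\sigma>2\eta$ for some $\sigma$. By (3), each $i\in W$ has $c_i=C_h(\sigma)_i$ and $|\tau_i-\pi_\sigma|<2\eta$. Thus $\varphi_\sigma=1$ and $|\bar\tau-\pi_\sigma|\le2\eta$, which gives $|z_\sigma-\zeta_\sigma|\le2\eta$. In particular $z_\sigma>0$, so all other entries of $z$ vanish. ∎

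Next we show that a player can always deviate and win almost surely.

**Lemma 11.** *Suppose that $k$ is large enough in terms of $\epsilon$ and $\delta$. Against any mixed strategies of the others, every player has a pure strategy with expected payoff at least $1-\kappa$.*

*Proof.* Call a function of the profile *stable* if changing one player's strategy changes it by at most $K/k$, where $K$ may depend on $\epsilon$ and $\delta$ but not on $k$, $M$ or $f$.

Change the strategy of a player $i_0$. We show by induction on $h$ that every other player's weight changes by $O(1/k)$. Suppose this holds for $h-1$. Each set in Step 2 changes at most in the membership of $i_0$, so its mass and its vote change by $O(1/k)$. Hence $\varphi_\sigma$, $\bar w$ and $\bar\tau$ are stable. Fewer than $2L$ of the $\varphi_\sigma$ change, so each $\pi_\sigma$ is stable. Therefore the entries of $z^h$ and of $f(z^h)$ are stable. For $i\ne i_0$, the error (3) changes by $O(1/k)$, and so does $\omega_i^h$. This completes the induction.

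Now draw a profile $a$ from any product distribution. By the bounded differences inequality, each stable function below is within $\eta/10$ of its mean, except with probability at most
$$\xi=2\exp\big(-\eta^2k/(50K^2)\big).$$
Take $k$ so large that $3rR\xi\le\kappa$, $\xi<\frac14$ and $K/k\le\eta/10$. A deviation by player $i$ then moves these functions by at most a further $\eta/10$.

We choose his triple separately for each stage and register. Let $\mu$ be the mean of $\|\zeta(a)\|$, and choose $w_i$ within $\eta/4$ of $\mu$. With probability at least $1-\xi$, the first term of (3) is below $\eta$ after the deviation. If $\mu\le\eta/2$, then on the same event $\|\zeta\|<\eta$ after the deviation, so the second term is below $\eta$ for any $c_i$ and $\tau_i$.

Suppose instead that $\mu>\eta/2$. For $T\subseteq\Sigma$, consider the stable function $\zeta_T=\max_{\sigma\in T}\zeta_\sigma$, and put $\psi(T)=\Pr[\zeta_T(a)>0.4\eta]$. Since $\zeta\in Z$, the function $\psi$ is additive, and $\psi(\Sigma)\ge1-\xi$. If $\psi(T)>\xi$, then the mean of $\zeta_T$ exceeds $0.3\eta$. In that case
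$$\Pr[\zeta_T(a)>0.2\eta]\ge1-\xi,\quad\text{and hence}\quad\psi(\Sigma\setminus T)\le\xi.\tag{4}$$
If every singleton had $\psi\le\xi$, some $T$ would have $\xi<\psi(T)\le2\xi$. Then (4) would give $\psi(\Sigma)\le3\xi<1-\xi$. So (4) holds for a singleton $T=\{\sigma\}$.

Choose $c_i=C_h(\sigma)_i$, and choose $\tau_i$ within $\eta/4$ of the mean of $\pi_\sigma(a)$. With probability at least $1-2\xi$, after the deviation $\zeta_\sigma$ is the only non-zero entry of $\zeta$ and $|\tau_i-\pi_\sigma|<\eta$. The second term of (3) is then below $\eta$.

By a union bound, all errors of player $i$ are below $\eta$ with probability at least $1-3rR\xi\ge1-\kappa$. ∎

*Proof of Theorem 8.* Fix $k$ as in Lemma 11. Given $n$, take the largest power of two $M$ for which the game has at most $n$ strategies per player, and duplicate strategies to reach exactly $n$. Then $M=\Omega(N^{1/(RS)})$.

Suppose that an algorithm uses $q$ queries. Alice and Bob simulate it with $O(q)$ bits. If its output is an $\epsilon$-Nash equilibrium, Lemma 11 shows that every player has expected payoff at least $1-\kappa-\epsilon=\theta+2\kappa$. A profile drawn from the output therefore has average payoff at least $\theta+\kappa$ with probability at least $\kappa$.

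The parties draw $O(1/\kappa)$ profiles with public coins, and test the resulting points $z^h$. By Lemmas 10 and 7(b), a constant number of repetitions of this procedure finds a defect with probability at least $\frac23$. Theorem 5, with $2^m=M^\ell$, gives
$$q=\Omega(M^{\ell-1})=\Omega\big(N^{(\ell-1)/(RS)}\big)=\Omega\big(N^{e(\epsilon)-\delta}\big).\qquad∎$$

### 2.4 Communication protocols

In the game above, every payoff depends on both $\alpha$ and $\beta$. For $\epsilon<\frac12$ we can separate the two inputs. As in [2, 9], the players are paid to report the part of their input that is relevant at the current point.

**Theorem 12.** *Let $0<\epsilon<\frac12$ and $\delta>0$. For every fixed $k\ge k_1(\epsilon,\delta)$, a randomised protocol that finds $\epsilon$-Nash equilibria communicates $\Omega(N^{1-\epsilon-\delta})$ bits.*

*Proof.* Use the parameters of Section 2.3. Here $r=1$ and $\theta\ge\frac12$, and we write $z$ for $z^1$. Give Alice $\lfloor k/2\rfloor$ of the players and Bob the rest. Modify the game as follows, using Lemma 7(c).

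1. Each player also submits a *report* in $[0,1]^d$, whose entries are multiples of $\eta/2$. This increases the number of strategies by a constant factor.
2. The reports of Alice's players are combined into a vector $\bar A$, coordinate by coordinate, by the formula for $\bar w$. For this purpose the mass of a set is its fraction of her players. Bob's players give $\bar B$ in the same way.
3. In Step 3, $F(z,\bar A,\bar B)$ replaces $f(z)$. For each of Alice's players, $E_i$ is replaced by the larger of $E_i$ and the distance from his report to $A(z)$. For Bob's players, use $B(z)$.

The payoffs of Alice's players now depend only on $\alpha$, and those of Bob's players only on $\beta$. So the two parties can simulate any protocol for this game at no extra cost.

The entries of $z$, $\bar A$ and $\bar B$ are stable, and hence so are those of $A(z)$, $B(z)$ and $F(z,\bar A,\bar B)$. The proof of Lemma 11 therefore applies for large $k$. The deviating player rounds the mean of $A(z)$ or $B(z)$ to obtain his report, which adds $d$ events to the union bound.

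Thus in an $\epsilon$-Nash equilibrium every player has expected payoff at least $\theta+2\kappa$. The average payoff within each of the two groups is stable. So, for large $k$, a sampled profile gives both groups average payoff at least $\theta+\kappa$ with probability at least $0.9$.

At such a profile, the players with $E_i<2\eta$ form at least a $\theta+\kappa$ fraction of each group, and the others form less than a $\theta$ fraction. The argument of Lemma 10 gives
$$\|z-F(z,\bar A,\bar B)\|\le4\eta,\qquad\|\bar A-A(z)\|\le2\eta,\qquad\|\bar B-B(z)\|\le2\eta.$$
Hence $\|z-f(z)\|\le(4+2\Lambda)\eta\le\frac1{400}$.

Alice and Bob sample the strategies of their own players, exchange them using $O(\log n)$ bits, and apply Lemma 7(b). Two repetitions find a defect with probability at least $\frac23$. As before, Theorem 5 shows that the protocol uses $\Omega(M^{\ell-1})=\Omega(N^{1-\epsilon-\delta})$ bits. ∎

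## 3 Conclusions

Leaving about $\epsilon$ of each player's probability on an arbitrary strategy lets an algorithm ignore all but roughly $N^{1-\epsilon}$ profiles. For a large fixed number of players, no deterministic method does substantially better. When $\epsilon<\frac12$, neither randomisation nor general communication helps.

The main open question is whether the randomised exponent is also $1-\epsilon$ when $\epsilon\ge\frac12$. Our construction loses there because each filtering stage stores its own point of $Z^R$, and our communication bound does not cover that range. It would also be interesting to know whether the term $\sqrt{k\ln k}$ in Theorem 4 is needed. The smallest open case is deterministic three-player equilibrium with $\frac13\le\epsilon\le\frac12$, where our bounds are $\Omega(n^2)$ and $O(n^3)$.
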